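\documentclass[11pt,a4paper]{scrartcl}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Pol}{\mathcal P}
\newcommand{\bb}{\mathbf b}
\newcommand{\Edet}{\mathcal E^{\mathrm{det}}}
\newcommand{\Eran}{\mathcal E^{\mathrm{ran}}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{On the Optimal Use of Shifted Solves in Fractional Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Direct rational approximation, rational Krylov and reduced basis methods all compute the solution $L^{-s}\bb$ of a discrete fractional diffusion problem from shifted linear systems. We ask for the smallest worst-case error that can be reached with $k$ such solves by a method which accesses the symmetric matrix $L$ in no other way. Shifts and right-hand sides may be chosen adaptively, and all other computations are free.

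Let the spectrum of $L$ lie in $[1,\kappa]$, and let $E_k$ be the error of best uniform rational approximation of degree $k$ to $z^{-s}$ on this interval. For fixed $s\in(0,1)$ and $\min\{k,\kappa\}\to\infty$, we prove that the optimal error of deterministic methods with real shifts is $(1+o(1))E_k$. The optimal root mean square error of randomized methods is $(1+o(1))E_k/\sqrt2$, whether or not complex shifts are admitted. For nonrational Stieltjes functions on bounded intervals we also prove lower bounds which hold for every $k$.
\end{abstract}

\section{Introduction}

The cost of most solvers for spectral fractional diffusion is dominated by linear systems in which the discrete diffusion operator $L$ is shifted by a multiple of the identity. This is the case for the extension method \cite{NOS} after diagonalization, for sinc quadrature \cite{BP}, and for methods based on best uniform rational approximation (BURA) \cite{HLMMP}. Hofreither \cite{H20} showed that each of them applies a fixed rational function of $L$ to the right-hand side. Among real rational functions of degree $k$, the BURA is optimal by definition. Its error $E_k$ decays geometrically on a bounded interval, at a rate found by Gonchar \cite{Gonchar}; see \cite{BBL} for explicit bounds. On $[1,\infty)$ it obeys Stahl's formula \cite{Stahl},
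\begin{equation}\label{eq:stahl}
 E_k\sim 4^{1+s}\sin(\pi s)\,e^{-2\pi\sqrt{sk}} .
\end{equation}

Several important methods escape this comparison. Rational Krylov methods \cite{MR,DHS} adapt the numerator to the data. Adaptive pole selection \cite{DLZ,GK} and greedy reduced basis methods \cite{BGZ} adapt the denominator as well. Contour integral methods \cite{HHT} use complex shifts, and for real data one complex solve supplies two poles. Danczul and Hofreither \cite{DH} identified several reduced basis methods as rational Krylov methods and compared the different classes numerically. In their experiments the methods built on the BURA were the most accurate, and the rational Krylov method with BURA poles was somewhat better than the BURA itself.

This raises the question of how much can be gained over the BURA by any use of $k$ shifted solves. For methods restricted to matrix-vector products, questions of this type lead to polynomial approximation. See Nemirovsky \cite{Nem} for deterministic methods and \cite{Chewi,DEM,CEMMU} for randomized ones. With shifted solves the method also chooses the poles, so a lower bound must hold on a nonlinear family of rational functions. We are not aware of a published lower bound for fractional powers in this model.

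The purpose of this paper is to answer the question, including the constant factor in the error. Let $\Edet_k$ be the optimal worst-case error of deterministic methods with $k$ real shifted solves. Let $\Eran_k$ be the optimal worst-case root mean square error of randomized methods with $k$ real or complex shifted solves. The worst case is taken over symmetric matrices of all sizes with spectrum in $[1,\kappa]$ and over unit right-hand sides. Our main result, Theorem~\ref{thm:main}, states that for fixed $s\in(0,1)$,
\[
 \Edet_k\sim E_k\qquad\text{and}\qquad \Eran_k\sim \frac{E_k}{\sqrt2}
 \qquad\text{as }\min\{k,\kappa\}\to\infty .
\]
No relation between $k$ and $\kappa$ is required, and $\kappa=\infty$ is allowed. Thus adaptivity brings no asymptotic gain in the worst case to deterministic methods with real shifts. Randomization gains exactly a factor $\sqrt2$, which is obtained by dilating a best approximant at random. Complex shifts give nothing beyond this factor, although they double the available degree. For deterministic adaptive methods with complex shifts, our results place the constant between $1/\sqrt2$ and $1$ but do not determine it.

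Section~\ref{sec:model} fixes the cost model. In Section~\ref{sec:methods} we reduce lower bounds for arbitrary methods to scalar approximation problems and derive nonasymptotic bounds for Stieltjes functions. Section~\ref{sec:analysis} solves the scalar problems for $z^{-s}$ and proves the main theorem. Consequences for existing solvers are collected in Section~\ref{sec:discussion}.

\section{The discrete problem and its cost model}\label{sec:model}

A conforming discretization of the spectral fractional diffusion equation leads to $\mathbf u=L^{-s}\bb$, where $L$ is self-adjoint and positive definite in the discrete $L_2$ inner product; see \cite{DH}. We use orthonormal coordinates, so that $L\in\R^{n\times n}$ is symmetric and $\norm{\cdot}$ is the Euclidean norm. After scaling, $\norm{\bb}=1$ and the spectrum of $L$ lies in
\[
 \Lambda=[1,\kappa],\qquad 1<\kappa\le\infty,
\]
where $\kappa=\infty$ stands for $\Lambda=[1,\infty)$. We call such a pair $(L,\bb)$ an \emph{input}. Until Section~\ref{sec:analysis} we consider $f(L)\bb$ for a continuous function $f\colon\Lambda\to\R$.

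A \emph{$k$-step method}, $k\ge1$, knows $f$, $\Lambda$, $n$ and $\bb$. In step $j=1,\dots,k$ it chooses a shift $d_j\in(\C\setminus\Lambda)\cup\{\infty\}$ and a vector $\mathbf v_j\in\C^n$, and it receives
\[
 (L-d_jI)^{-1}\mathbf v_j,\qquad\text{or } L\mathbf v_j\text{ if }d_j=\infty .
\]
Finally it returns a vector $\tilde{\mathbf u}\in\R^n$. All choices are arbitrary Borel functions of the earlier answers and of a random seed. The method is \emph{deterministic} if it ignores the seed, and \emph{real} if all finite $d_j$ and all $\mathbf v_j$ are real. Its \emph{worst-case error} is
\[
 \sup_{n}\ \sup_{(L,\bb)}\ \bigl(\mathbb E\,\norm{f(L)\bb-\tilde{\mathbf u}}^2\bigr)^{1/2}.
\]
We write $\Edet_k$ for the infimum of this quantity over deterministic real $k$-step methods, and $\Eran_k$ for its infimum over all $k$-step methods.

Let $\Pol_k$ denote the real polynomials of degree at most $k$, and put
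\[
 E_k=\inf_{p,q\in\Pol_k}\norm{f-p/q}_{L_\infty(\Lambda)} .
\]
Since $L$ is real, a solve with the shift $d$ also provides one with the shift $\bar d$. We therefore need a larger class of rational functions. For an interval $X$, let
\[
 \mathcal D_k(X)=\{Q\in\Pol_{2k}: Q\ge0\text{ on }\R,\ Q>0\text{ on }X\},
 \qquad
 \mathcal S_k(X)=\bigcup_{Q\in\mathcal D_k(X)}\Pol_{2k}/Q .
\]
The class $\mathcal S_k(X)$ contains every $p/q=pq/q^2$ with $p,q\in\Pol_k$ and $q\neq0$ on $X$. The shifts of a method determine the polynomials
\begin{equation}\label{eq:Q}
 Q_j(z)=\prod_{i\le j,\ d_i\ne\infty}(z-d_i)(z-\bar d_i)\in\mathcal D_j(\Lambda).
\end{equation}

\section{General methods and rational approximation}\label{sec:methods}

\subsection{Deterministic methods with real shifts}

We use the resisting oracle technique of \cite{Nem}. The adversary answers according to one spectral measure. Once the poles are known, it switches to the worst measure that is consistent with its answers. This leads to a one-sided approximation problem.

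\begin{theorem}\label{thm:det}
Let $\mu$ be a probability measure with infinite support in a compact interval $X\subset\Lambda$. For every deterministic real $k$-step method there are $Q\in\mathcal D_k(X)$ and an input of dimension $n=4k+4$ such that
\begin{equation}\label{eq:det}
 \norm{f(L)\bb-\tilde{\mathbf u}}\ge
 \inf\Bigl\{\int\rho\,d\mu:\ r,\rho\in\Pol_{2k}/Q,\ |f-r|\le\rho\text{ on }X\Bigr\}.
\end{equation}
\end{theorem}

\begin{proof}
Fix a unit vector $\bb\in\R^n$. Let $\hat L$ act on $L_2(\mu)\oplus\R^{k+1}$ as multiplication by $z$ on the first summand and as the identity on the second. Let $q_j$ be the product of the factors $z-d_i$ over the finite shifts with $i\le j$. After step $j$ we maintain a subspace $Y\subset\R^n$ of dimension at most $2j+1$ and a linear isometry
\[
 U\colon Y\to (\Pol_j/q_j)\oplus\R^j .
\]
Initially $Y=\operatorname{span}\{\bb\}$ and $U\bb=1$.

Suppose that the next query is $(d,\mathbf v)$. If $\mathbf v\notin Y$, extend $U$ by sending the normalized component of $\mathbf v$ orthogonal to $Y$ to the $(j+1)$st unit vector of $\R^{k+1}$. The element $x=(\hat L-d)^{-1}U\mathbf v$, or $x=\hat LU\mathbf v$ if $d=\infty$, lies in $(\Pol_{j+1}/q_{j+1})\oplus\R^{j+1}$. If necessary, extend $U$ isometrically by one more dimension so that $x$ is in its range. Answer with $U^{-1}x$. At the end, extend $U$ to $\tilde{\mathbf u}$ in the same way as for a query vector.

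Put $q=q_k$ and $Q=q^2$. Let $\mathcal M$ be the set of probability measures on $X$ which give the same integrals as $\mu$ to all elements of $\Pol_{2k}/Q$. This set is convex and weak-$*$ compact. For $\phi\in C(X)$,
\[
 \max_{\nu\in\mathcal M}\int\phi\,d\nu
 =\inf\Bigl\{\int\rho\,d\mu:\rho\in\Pol_{2k}/Q,\ \rho\ge\phi\Bigr\}.
\]
Indeed, the right-hand side is sublinear in $\phi$, and the linear functionals that it dominates are exactly the elements of $\mathcal M$, so the Hahn--Banach theorem applies. The integral $\int|f-p/q|\,d\nu$ is convex in $p$ and linear in $\nu$. By the minimax theorem \cite{Sion}, there is thus a $\nu\in\mathcal M$ for which the $L_1(\nu)$-distance from $f$ to $\Pol_k/q$ is at least the right-hand side of \eqref{eq:det}. The same then holds for the $L_2(\nu)$-distance.

This distance and the condition $\nu\in\mathcal M$ depend only on the integrals of the functions in $\Pol_{2k}/Q+f\Pol_k/q+\R f^2$. That space contains the constants and has dimension at most $3k+3$. By Carath\'eodory's theorem we may assume that $\nu$ consists of $N\le3k+3$ atoms.

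The inner products of $L_2(\mu)$ and $L_2(\nu)$ agree on $\Pol_k/q$. Hence $U$ is also an isometry into $L_2(\nu)\oplus\R^{n-N}$. Extend it to all of $\R^n$, define $\hat L$ on the new space as before, and let $L=U^{-1}\hat LU$. All answers are correct for this $L$, because they were obtained from identities between rational functions. The first component of $U\tilde{\mathbf u}$ lies in $\Pol_k/q$, and that of $Uf(L)\bb$ is $f$. This proves \eqref{eq:det}.
\end{proof}

\subsection{Randomized methods with complex shifts}

As in \cite{Chewi,DEM}, the hard input is a randomly rotated matrix with eigenvalues of high multiplicity. The errors of interest are exponentially small, so we control the effect of the queries on the spectral measure in relative terms.

\begin{theorem}\label{thm:ran}
Let $\nu=\sum_{i=1}^N\nu_i\delta_{x_i}$ be a probability measure on $\Lambda$ with distinct $x_i$ and $\nu_i>0$. Consider any $k$-step method, and suppose that $\norm{f-r}_{L_2(\nu)}\ge D$ for all $r\in\Pol_{2k}/Q_k$ and all polynomials $Q_k$ in \eqref{eq:Q} that the method can produce. Then for every integer $h>2k$ there is an input of dimension $Nh$ with
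\[
 \mathbb E\,\norm{f(L)\bb-\tilde{\mathbf u}}^2\ge\Bigl(1-\frac{2kN}{h-2k}\Bigr)D^2 .
\]
In particular, the worst-case error of the method is at least $D$.
\end{theorem}

\begin{proof}
Let $L_0$ be symmetric with eigenvalues $x_i$, each of multiplicity $h$, and with spectral projections $P_i$. Choose $\bb$ with $\norm{P_i\bb}^2=\nu_i$. Let $U$ be uniformly distributed among the orthogonal matrices which fix $\bb$, and put $L=U^TL_0U$. By Fubini's theorem it suffices to bound the mean over $U$ for each fixed seed.

We reveal the restriction of $U$ to a growing subspace $Y$, starting with $Y=\operatorname{span}\{\bb\}$. Each enlargement reveals the image or the preimage under $U$ of a vector determined by the data revealed so far. By the invariance of Haar measure and induction, $U$ remains conditionally uniform among the orthogonal extensions of $U|_Y$. After step $j$ we arrange that
\begin{equation}\label{eq:known}
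 UY=Z+\{r(L_0)\bb: r\in\Pol_{2j}/Q_j\},
\end{equation}
where $Z$ is invariant under $L_0$ and $\dim P_iZ\le2j$ for every $i$.

Let the next query be $(d,\mathbf v)$. We treat $\Re\mathbf v$ and $\Im\mathbf v$ in turn. If the vector at hand is not in $Y$, we reveal the image $\mathbf w$ of its normalized component orthogonal to $Y$. We then add $P_1\mathbf w,\dots,P_N\mathbf w$ to $Z$ and reveal preimages so that \eqref{eq:known} holds again. Call this an \emph{update}. After at most two updates, $U\mathbf v$ lies in the complexification of \eqref{eq:known}. Now replace $j$ by $j+1$ on the right of \eqref{eq:known} and reveal the new preimages. The complexification of the enlarged space contains $(L_0-dI)^{-1}U\mathbf v$, or $L_0U\mathbf v$ if $d=\infty$. Thus the revealed data determine the answer, and in the end they determine $\tilde{\mathbf u}$.

At any stage, let $\bb'$ be the component of $\bb$ orthogonal to $Z$, and put $\nu_i'=\norm{P_i\bb'}^2$. Replacing $\bb$ by $\bb'$ in \eqref{eq:known} makes the sum orthogonal. After step $k$, the component of $f(L)\bb=U^Tf(L_0)\bb$ in $Y$ is known. Its component in $Y^\perp$ has known length and conditional mean zero. The conditional mean square error is therefore at least
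\begin{equation}\label{eq:cond}
 \operatorname{dist}(f(L_0)\bb,UY)^2
 =\min_{r\in\Pol_{2k}/Q_k}\sum_i\nu_i'\,|f(x_i)-r(x_i)|^2
 \ge D^2\min_i\frac{\nu_i'}{\nu_i}.
\end{equation}

It remains to see how an update changes $\nu_i'$. Conditionally on the past, $\mathbf w$ has the direction of a standard Gaussian vector $\mathbf g$ in $(UY)^\perp$. This space contains
\[
 H_i=\operatorname{ran}P_i\cap Z^\perp\cap(P_i\bb')^\perp,\qquad \dim H_i\ge h-2k .
\]
Hence $P_i\mathbf g=\alpha\,P_i\bb'/\norm{P_i\bb'}+\mathbf g_i$, where $\mathbf g_i$ is standard Gaussian in $H_i$ and $\alpha$ is an independent centered Gaussian variable of variance at most one. The update multiplies $\nu_i'$ by $1-\theta_i$, where
\[
 \theta_i=\frac{\alpha^2}{\alpha^2+\norm{\mathbf g_i}^2}<1\quad\text{almost surely},
 \qquad \mathbb E\,\theta_i\le\frac1{h-2k}.
\]
The minimum in \eqref{eq:cond} is at least one minus the sum of the $\theta_i$ over all $i$ and all updates. There are at most $2k$ updates, and the claim follows.
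\end{proof}

\subsection{Best rational approximation of Stieltjes functions}

In this subsection $\kappa<\infty$ and
\begin{equation}\label{eq:stieltjes}
 f(z)=\int_{[0,\infty)}\frac{d\sigma(t)}{t+z},
\end{equation}
where $\sigma$ is a positive measure with infinite support and $\int(1+t)^{-1}d\sigma<\infty$. The choice $d\sigma=\pi^{-1}\sin(\pi s)t^{-s}dt$ gives $z^{-s}$. The next lemma is classical, see \cite{Braess,Gonchar}. We include the argument because the signs matter below.

\begin{lemma}\label{lem:bura}
The best approximation of degree $k$ to $f$ on $[1,\kappa]$ has the form
\[
 r^*(z)=c_0+\sum_{j=1}^k\frac{c_j}{z+t_j},\qquad c_j,t_j>0\quad(j\ge1).
\]
There are $x_0<\dots<x_{2k+1}$ in $[1,\kappa]$ with $(f-r^*)(x_i)=(-1)^iE_k$. Moreover, $|f-r^*|\le E_k+f(\kappa)$ on $[\kappa,\infty)$.
\end{lemma}

\begin{proof}
Write $r^*=p/q$ in lowest terms, and let $l\le k$ be its degree. The alternation theorem gives at least $k+l+2$ alternation points, and hence $k+l+1$ zeros of $f-r^*$ between them. Let $\omega$ be the monic polynomial which vanishes at $2l+1$ of these zeros. Taking the divided difference at these zeros and at $z>0$, we obtain
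\[
 \frac{u(z)\,(qf-p)(z)}{\omega(z)}
 =\int\frac{u(-t)q(-t)}{\omega(-t)}\,\frac{d\sigma(t)}{t+z},\qquad u\in\Pol_l .
\]
For $u=q$ the right-hand side is negative. So $f-r^*$ has the sign of $-\omega$ on $(0,\infty)$. This forces $l=k$ and gives the stated signs at the alternation points.

The choices of $u$ with $u(z)=0$ show that $q(-t)$ is orthogonal to $\Pol_{k-1}$ with respect to $d\sigma(t)/|\omega(-t)|$. Hence $q$ has $k$ simple negative zeros $-t_j$. For $u=q/(z+t_j)$, the divided difference of $u^2(f-r^*)$ at the zeros of $\omega$ vanishes. This means that
\[
 c_j\frac{u(-t_j)^2}{|\omega(-t_j)|}=\int\frac{u(-t)^2}{|\omega(-t)|}\,d\sigma(t)>0 .
\]
Finally, $0<f(z)<r^*(z)\le r^*(\kappa)\le f(\kappa)+E_k$ for $z\ge\kappa$.
\end{proof}

The positivity of the residues implies that the class $\mathcal S_k$, despite its doubled degree, contains no better uniform approximation than $r^*$.

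\begin{theorem}\label{thm:stieltjes}
Let $f$ be as in \eqref{eq:stieltjes}, $\kappa<\infty$ and $k\ge1$.
\begin{enumerate}
\item[(a)] A $k$-step method which always uses the same real or complex shifts has worst-case error at least $E_k$.
\item[(b)] There holds $E_k/\sqrt{2k+2}\le\Eran_k\le\Edet_k\le E_k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $Q\in\mathcal D_k(\Lambda)$ and $r\in\Pol_{2k}/Q$. By Lemma~\ref{lem:bura}, the divided difference of $Q(r^*-r)$ at $x_0,\dots,x_{2k+1}$ equals
\[
 -\sum_{j=1}^k\frac{c_jQ(-t_j)}{\prod_i(x_i+t_j)}\le0 .
\]
Let $\nu_i$ be proportional to $Q(x_i)/\prod_{l\ne i}|x_i-x_l|$, with $\sum_i\nu_i=1$. The last inequality says that $\sum_i(-1)^i\nu_i(r^*-r)(x_i)\ge0$. Consequently,
\begin{equation}\label{eq:dvp}
 \sum_i(-1)^i\nu_i\,(f-r)(x_i)\ge E_k .
\end{equation}
If the shifts are fixed, we apply Theorem~\ref{thm:ran} with the weights $\nu_i$ belonging to $Q=Q_k$. This proves (a). In general, \eqref{eq:dvp} gives $\max_i|(f-r)(x_i)|\ge E_k$ for every $r\in\mathcal S_k(\Lambda)$. Theorem~\ref{thm:ran} with equal weights then gives the lower bound in (b). The upper bound is attained by $r^*(L)\bb$.
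\end{proof}

Taking $h=2k+4k(2k+2)$ in Theorem~\ref{thm:ran} shows that an error of $E_k/(2\sqrt{k+1})$ is already unavoidable in dimension $O(k^3)$.

\section{Sharp analytical results for fractional powers}\label{sec:analysis}

From now on $s\in(0,1)$ is fixed and $f(z)=z^{-s}$, with the principal branch. We work on an auxiliary interval $[1,\beta]$, $1<\beta<\infty$. Let $\mathrm K$ be the complete elliptic integral of the first kind, as a function of the modulus, and put
\[
 m(\beta)=\pi\,\frac{\mathrm K(\beta^{-1/2})}{\mathrm K(\sqrt{1-1/\beta})},
 \qquad \ell(\beta)=\frac{\pi^2}{m(\beta)} .
\]
The function $m$ decreases from $\infty$ to $0$. The power series of the elliptic nome $e^{-\ell}$ in $1/\beta$ gives
\begin{equation}\label{eq:ell}
 \ell(\beta)=\log(16\beta)+O(1/\beta),\qquad
 \frac{d\ell}{d\log\beta}=1+O(1/\beta)\qquad(\beta\to\infty).
\end{equation}
Let $\mu_\beta$ be the probability measure on $[1,\beta]$ with density proportional to $(z(z-1)(\beta-z))^{-1/2}$. It is invariant under $z\mapsto\beta/z$, so $\int\log z\,d\mu_\beta=\frac12\log\beta$. We define
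\[
 A_k(\beta)=4\sin(\pi s)\,\beta^{-s/2}e^{-2km(\beta)},\qquad
 T_k(\beta)=\beta^{-s/2}e^{2km(\beta)},\qquad J=(e^{2\pi is}-1)f .
\]
Since $|J|=2\sin(\pi s)z^{-s}$ on the positive axis,
\begin{equation}\label{eq:AT}
 \int\log\frac{2|J|}{A_k(\beta)}\,d\mu_\beta=2km(\beta),
 \qquad \min_{[1,\beta]}\frac{2|J|}{A_k(\beta)}=T_k(\beta).
\end{equation}

\subsection{A logarithmic inequality}

For a real rational function $r$, consider
\[
 F=\frac{e^{2\pi is}f-r}{f-r}=\frac{J+f-r}{f-r},\qquad
 \mathcal I(r)=\int\log|F|\,d\mu_\beta .
\]
On the upper side of the negative axis we have $e^{2\pi is}f=\bar f$, and thus $|F|=1$. For $s=1/2$ this transformation is familiar from the work of Zolotar\"ev and Newman, and related M\"obius transformations of the error occur in Stahl's proof of \eqref{eq:stahl}.

\begin{lemma}\label{lem:log}
Write $m=m(\beta)$.
\begin{enumerate}
\item[(a)] If $r\in\Pol_{2k}/Q$ and $Q\in\Pol_{2k}$ is positive on $\R$, then $\mathcal I(r)\le(2k+2)m$.
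\item[(b)] Let $r^*$ be the best approximation of degree $k$ to $f$ on $[1,\beta]$, with error $E$. If $r=r^*+c$ with $-E<c<E$, then $f-r$ has no zeros in the open upper half-plane, and $\mathcal I(r)\ge2km$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $r=p/q$, where $q=Q$ in case (a) and $q$ is the monic denominator of $r^*$ in case (b). In both cases $q>0$ on $[0,\infty)$. Put
\[
 N_0=qf-p,\qquad N_1=e^{2\pi is}qf-p,\qquad W(\xi)=q(e^\xi)e^{-s\xi}-p(e^\xi).
\]
Then $F=N_1/N_0$. For $|\Im\xi|<\pi$ we have $N_0(e^\xi)=W(\xi)$ and $N_1(e^\xi)=W(\xi-2\pi i)$.

We first count zeros. Suppose that $p,q\in\Pol_d$ and that $\Im W$ does not vanish on the line $\Im\xi=Y>0$. Then
\begin{equation}\label{eq:count}
 \#\{\text{zeros of }W\text{ in }|\Im\xi|\le Y\}\le \frac{Y(d+s)}{\pi}+1 .
\end{equation}
To see this, apply the argument principle to a long rectangle. Each horizontal side contributes less than $\pi$. The two vertical sides together contribute at most $2Y(d+s)+o(1)$, because the exponents of $W$ lie in $[-s,d]$.

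In case (a), $\Im W(x+i\pi)=-Q(-e^x)e^{-sx}\sin(\pi s)\ne0$. By \eqref{eq:count} with $Y=\pi$ and $d=2k$, the function $N_0$ has at most $2k+1$ zeros in $\C\setminus(-\infty,0]$.

In case (b), alternation gives $2k+1$ zeros of $N_0$ in $(1,\beta)$. We claim that $W$ has no other zeros in $|\Im\xi|\le2\pi$. It has no further real zeros, since it is a combination of $2k+2$ real exponentials. If $s\ne1/2$, then \eqref{eq:count} applies with $Y=2\pi$ and $d=k$ and allows at most $2k+2$ zeros. Nonreal zeros come in pairs, so there are none. If $s=1/2$, then $e^{\xi/2}W$ is a polynomial of degree at most $2k+1$ in $e^{\xi/2}$, and the claim follows again. Thus $N_0$ has no zeros in the open upper half-plane, and $N_1$ has none there or on the positive axis.

Next we argue as in Littlewood's lemma. The inverse of a multiple of the Schwarz--Christoffel integral $\int_0^z(t(1-t)(\beta-t))^{-1/2}dt$ is a conformal map $\psi$ of the rectangle $(0,m)+i(0,\pi)$ onto the upper half-plane. It takes the bottom, right, top and left sides to $(0,1)$, $(1,\beta)$, $(\beta,\infty)$ and $(-\infty,0)$, respectively. It carries normalized length on the right side to $\mu_\beta$. Set
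\[
 G(x)=\frac1\pi\int_0^\pi\log|F(\psi(x+iy))|\,dy .
\]
The function $F$ has limits of modulus one at $0$ and $\infty$, and it has finitely many zeros and poles in the closed upper half-plane. Hence $G$ is continuous on $[0,m]$, with $G(0)=0$ and $G(m)=\mathcal I(r)$. For all but finitely many $x$, the Cauchy--Riemann equations give
\[
 \pi G'(x)=\Delta_1-\Delta_0,
\]
where $\Delta_j$ is the increment of $\arg N_j$ along the arc $y\mapsto\psi(x+iy)$.

This arc runs from a point of $(0,1)$ to a point of $(\beta,\infty)$. Together with its mirror image it forms a clockwise curve around $[1,\beta]$. By symmetry, $-\Delta_0/\pi$ is the number of zeros of $N_0$ inside this curve. This number is at most $2k+1$ in case (a) and equal to $2k+1$ in case (b).

If $s\ne1/2$, then $\Im N_1=qf\sin(2\pi s)$ does not vanish on the positive axis. So $\arg N_1$ changes by less than $\pi$ in absolute value along the chord of the arc. By the argument principle, $\Delta_1$ equals this change minus $2\pi$ times the number of zeros of $N_1$ between chord and arc. If $s=1/2$, then $N_1$ is real on the positive axis, and $-\Delta_1/\pi$ is the number of its zeros inside the closed curve. For every $s$ we conclude that $\Delta_1\le\pi$ in case (a) and $\Delta_1\ge-\pi$ in case (b).

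Hence $G'\le2k+2$ in case (a) and $G'\ge2k$ in case (b). Integration over $[0,m]$ completes the proof.
\end{proof}

\subsection{Lower bounds}

Lemma~\ref{lem:log} controls only a logarithmic mean of the error. The sharp constants come from applying it to a whole family of perturbations of $r$ and averaging. We use two classical potentials \cite{ST}.

For the arcsine distribution,
\begin{equation}\label{eq:arcsine}
 \int_{-1}^1\frac{\log|w-c|}{\pi\sqrt{1-c^2}}\,dc=g(w)-\log2,
 \qquad 2|w|-1\le e^{g(w)}\le2|w|+1,
\end{equation}
where $g(w)=\log|w+\sqrt{w^2-1}|\ge0$ is the Green function of $\C\setminus[-1,1]$, and $g=0$ on $[-1,1]$.

For the semicircle distribution, put $\Phi(w)=\frac2\pi\int_{-1}^1\log|w-c|\sqrt{1-c^2}\,dc$. Then
\begin{equation}\label{eq:semi}
 \Phi(y)\le y^2-\tfrac12-\log2\quad(y\in\R),\qquad
 \Phi(w)\ge-\tfrac12-\log2\quad(w\in\C).
\end{equation}
Indeed, the first relation is an equality on $[-1,1]$, the even function $\Phi$ satisfies $\Phi'(y)=2(y-\sqrt{y^2-1})$ for $y>1$, and $\Phi(w)\ge\Phi(\Re w)$.

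\begin{lemma}\label{lem:lower}
For every $\eta\in(0,1/4)$ there is $T_0$ such that the following holds whenever $T_k(\beta)\ge T_0$. Put $A=A_{k+1}(\beta)$ and $X=[1,\beta]$.
\begin{enumerate}
\item[(a)] If $Q\in\mathcal D_k(X)$, $r,\rho\in\Pol_{2k}/Q$ and $|f-r|\le\rho$ on $X$, then $\int\rho\,d\mu_\beta\ge(1-\eta)A$.
\item[(b)] There is a finitely supported probability measure $\nu$ on $X$ such that $\norm{f-r}^2_{L_2(\nu)}\ge(\frac12-2\eta)A^2$ for all $r\in\mathcal S_k(X)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $R=2|J|/A$. By \eqref{eq:AT}, $R\ge T_0$ on $X$, and Lemma~\ref{lem:log}(a) reads
\begin{equation}\label{eq:key}
 \mathcal I(r)\le\int\log R\,d\mu_\beta .
\end{equation}

(a) By adding small constants, first to $\rho$ and then to $Q$, and passing to the limit afterwards, we may assume that $\rho>|f-r|$ on $X$ and $Q>0$ on $\R$. Apply \eqref{eq:key} to $r+c\rho\in\Pol_{2k}/Q$ and average over the arcsine distribution of $c$. By \eqref{eq:arcsine},
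\[
 \int g\Bigl(\frac{J+f-r}{\rho}\Bigr)d\mu_\beta\le\int\log R\,d\mu_\beta .
\]
With $y=\rho/A$, we claim that for large $T_0$ the integrand on the left is at least
\[
 \log R+1-y-\eta .
\]
If $y\le\sqrt R$, the integrand is at least $\log(R/y-3)\ge\log R-\log y-\eta$, and $\log y\le y-1$. If $y>\sqrt R$, the claimed bound is negative, whereas $g\ge0$. Integration gives $\int y\,d\mu_\beta\ge1-\eta$.

(b) We first show that
\begin{equation}\label{eq:L2}
 \norm{f-r}^2_{L_2(\mu_\beta)}\ge(\tfrac12-\eta)A^2\qquad\text{for all }r\in\mathcal S_k(X).
\end{equation}
Again we may assume that $Q>0$ on $\R$. Now put $y=(f-r)/A$. Apply \eqref{eq:key} to $r+cA$ and average over the semicircle distribution of $c$. This yields
\[
 \int\bigl(\Phi(J/A+y)-\Phi(y)\bigr)\,d\mu_\beta\le\int\log R\,d\mu_\beta .
\]
For large $T_0$ the integrand on the left is at least
\[
 \log R+\tfrac12-y^2-\eta .
\]
If $|y|\le\sqrt R$, this follows from \eqref{eq:semi} and $\Phi(J/A+y)\ge\log(R/2-\sqrt R-1)$. If $|y|>\sqrt R$, the integrand is at least $-\frac12-\log2-\log(1+|y|)$, while the claimed bound is at most $2\log|y|+\frac12-y^2$. The latter is the smaller number once $T_0$ is large. Integration proves \eqref{eq:L2}.

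Now let finitely supported probability measures $\nu_N$ on $X$ converge weakly to $\mu_\beta$. Suppose that for every $N$ some $r_N=p_N/Q_N\in\mathcal S_k(X)$ violates the assertion with $\nu=\nu_N$. After normalization and passage to a subsequence, $(p_N,Q_N)\to(p,Q)\ne(0,0)$, with $Q\ge0$ on $\R$. We have $Q\not\equiv0$, since otherwise $|r_N|\to\infty$ uniformly on a subinterval. So $r_N\to r=p/Q$ locally uniformly off a finite set, and therefore
\[
 \norm{f-r}^2_{L_2(\mu_\beta)}\le(\tfrac12-2\eta)A^2 .
\]
In particular $r$ has no poles in $X$. The zeros of $Q$ in $X$, which have even order, thus cancel completely, and $r\in\mathcal S_k(X)$. This contradicts \eqref{eq:L2}.
\end{proof}

\subsection{Random dilation of the best approximation}

If $r$ approximates $f$, then so does $\tau^sr(\tau z)$, with error $\tau^s(f-r)(\tau z)$. The next lemma shows that the BURA error oscillates fast enough for a small random dilation to halve its square on average.

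\begin{lemma}\label{lem:upper}
Let $r^*$ be the best approximation of degree $k$ to $f$ on $[1,\beta]$, with error $E$, and suppose that $T=T_k(\beta)\ge6$. Then
\begin{equation}\label{eq:upper}
 E\le\frac{A_k(\beta)}{1-3/T}.
\end{equation}
Moreover, if $0<\delta\le1$ and $1\le z\le\beta/(1+\delta)$, then
\begin{equation}\label{eq:average}
 \frac1\delta\int_1^{1+\delta}|(f-r^*)(\tau z)|^2\,d\tau
 \le E^2\Bigl(\frac12+\frac{2\pi}{\delta\log(T/4)}\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Write $A=A_k(\beta)$. Apply Lemma~\ref{lem:log}(b) to $r^*+cE$ and average over the arcsine distribution of $c$. By \eqref{eq:arcsine} and \eqref{eq:AT},
\[
 2km(\beta)\le\int\log\Bigl(\frac{2|J|}{E}+3\Bigr)d\mu_\beta
 \le2km(\beta)+\log\Bigl(\frac AE+\frac3T\Bigr).
\]
This is \eqref{eq:upper}. In particular, $E\le2A$.

By Lemma~\ref{lem:log}(b) and the open mapping theorem, $(f-r^*)/E$ omits $[-1,1]$ in the upper half-plane. The cosine is a covering map from the upper half-plane onto $\C\setminus[-1,1]$. Hence
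\[
 f-r^*=E\cos\vartheta
\]
with a holomorphic function $\vartheta$ satisfying $\Im\vartheta>0$. Since $\Im\vartheta=g((f-r^*)/E)$ tends to zero on $[1,\beta]$, the function $\vartheta$ continues analytically across $(1,\beta)$ and is real there. Its Herglotz representation gives
\[
 \vartheta'(x)=a+\int_{\R\setminus(1,\beta)}\frac{d\lambda(t)}{(t-x)^2},\qquad 1<x<\beta,
\]
with $a\ge0$ and a positive measure $\lambda$. In particular, $\vartheta'$ is convex on $(1,\beta)$.

The absolutely continuous part of $\lambda$ has density $\pi^{-1}\Im\vartheta(t+i0)$. For almost every $t\in(-\beta,0)$,
\[
 \sinh\Im\vartheta(t+i0)\ge\frac{|\Im f(t+i0)|}{E}\ge\frac{\sin(\pi s)\beta^{-s}}{2A}=\frac T8 .
\]
Thus $\Im\vartheta(t+i0)\ge\log(T/4)$ there, and
\[
 \vartheta'(x)\ge\frac{\log(T/4)}{\pi}\int_{-\beta}^0\frac{dt}{(t-x)^2}\ge\frac{\log(T/4)}{2\pi x}.
\]
As $1/\vartheta'$ is unimodal, integration by parts gives
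\[
 \Bigl|\int_z^{(1+\delta)z}\cos2\vartheta(x)\,dx\Bigr|
 \le\sup_{z<x<(1+\delta)z}\frac1{\vartheta'(x)}\le\frac{4\pi z}{\log(T/4)} .
\]
Together with $\cos^2\vartheta=\frac12(1+\cos2\vartheta)$, this proves \eqref{eq:average}.
\end{proof}

\subsection{The optimal error}

\begin{theorem}\label{thm:main}
Let $s\in(0,1)$ be fixed, $f(z)=z^{-s}$, $1<\kappa\le\infty$, and
\[
 \beta_*=\min\bigl\{\kappa,\ \tfrac1{16}e^{2\pi\sqrt{k/s}}\bigr\}.
\]
As $\min\{k,\kappa\}\to\infty$,
\begin{equation}\label{eq:main}
 \Edet_k\ \sim\ \sqrt2\,\Eran_k\ \sim\ E_k\ \sim\
 4\sin(\pi s)\,\beta_*^{-s/2}e^{-2km(\beta_*)} .
\end{equation}
Both optimal errors are attained asymptotically by methods of the form $r(L)\bb$, where $r$ has degree at most $k$, has only negative poles, and is chosen independently of $L$ and $\bb$.
\end{theorem}

\begin{proof}
Fix a large number $T_0$. The symbols $o(1)$ and $O(\cdot)$ refer to $\min\{k,\kappa\}\to\infty$ with $T_0$ fixed. We write $\varepsilon$ for nonnegative quantities whose upper limit in this regime tends to zero as $T_0\to\infty$, and $C$ for constants depending only on $s$.

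\emph{Choice of the interval.} The function $T_k$ decreases from $\infty$ to $0$. Define $\beta_k$ by $T_k(\beta_k)=T_0$, and put
\[
 \beta=\min\{\kappa,\beta_k\},\qquad T=T_k(\beta)\ge T_0,\qquad A=A_k(\beta).
\]
Let $\bar\beta=\frac1{16}e^{2\pi\sqrt{k/s}}$. By \eqref{eq:ell}, $T_k(\bar\beta)\to4^s$. Since $d\log T_k/d\log\beta\le-s/2$, we have $0<\log(\bar\beta/\beta_k)=O(1)$ for large $k$. In particular $\beta\to\infty$ and $m(\beta)\to0$. On $[\beta_k,\bar\beta]$ we have $\ell=2\pi\sqrt{k/s}+O(1)$, and so
\[
 \frac{d\log A_k}{d\log\beta}=-\frac s2+\frac{2\pi^2k}{\ell^2}\,\frac{d\ell}{d\log\beta}=O(k^{-1/2}).
\]
Either $\beta=\beta_*$, or both numbers lie in $[\beta_k,\bar\beta]$. Hence
\begin{equation}\label{eq:Astar}
 A_{k+1}(\beta)\sim A\sim A_k(\beta_*).
\end{equation}

\emph{Lower bounds.} Theorem~\ref{thm:det} with $\mu=\mu_\beta$ and Lemma~\ref{lem:lower}(a) give $\Edet_k\ge(1-\varepsilon)A$. The same lemma with constant $\rho$ gives $E_k\ge(1-\varepsilon)A$. Theorem~\ref{thm:ran} and Lemma~\ref{lem:lower}(b) give $\Eran_k\ge(1-\varepsilon)A/\sqrt2$.

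\emph{Upper bounds on $[1,\beta]$.} We reserve a fixed number of poles for later use. The function $\phi(y)=y^{1-s}/(1+y)$ is continuous on $[0,\infty]$. By the Weierstrass theorem there is a polynomial $\varrho$ in $1/(1+y)$, of some degree $k_0\ge1$ depending only on $s$ and $T_0$, with
\begin{equation}\label{eq:weier}
 |\phi-\varrho|\le T_0^{-4}\qquad\text{on }[0,\infty).
\end{equation}
Put
\[
 k'=k-k_0,\qquad \delta=\frac{\sqrt{\log T_0}}{\log T}\le\frac1{\sqrt{\log T_0}},\qquad \beta'=(1+\delta)\beta .
\]
By \eqref{eq:ell}, $m(\beta)-m(\beta')\le2\delta\,m(\beta)/\ell(\beta)$ for large $\beta$. Since $2km(\beta)=\log T+\frac s2\log\beta$, it follows that
\[
 2km(\beta)-2k'm(\beta')
 \le2k_0m(\beta')+\frac{2\sqrt{\log T_0}+\delta s\log\beta}{\ell(\beta)}\le\delta+o(1).
\]
Therefore $A_{k'}(\beta')\le(1+\varepsilon)A$. Eventually we also have $T_{k'}(\beta')\ge T/2$, and thus $\delta\log(T_{k'}(\beta')/4)\ge\frac12\sqrt{\log T_0}$.

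Let $r^*$ be the best approximation of degree $k'$ to $f$ on $[1,\beta']$. Let $\tau$ be uniformly distributed in $[1,1+\delta]$, and set $r_\tau(z)=\tau^sr^*(\tau z)$. By Lemma~\ref{lem:upper}, uniformly for $1\le z\le\beta$,
\begin{equation}\label{eq:bulk}
 |f(z)-r_\tau(z)|\le(1+\varepsilon)A,\qquad
 \mathbb E\,|f(z)-r_\tau(z)|^2\le(\tfrac12+\varepsilon)A^2 .
\end{equation}
If $\beta=\kappa$, we take $r=r_\tau$.

\emph{Upper bounds beyond $\beta$.} Suppose that $\beta<\kappa$. Then $T=T_0$, and $f(\beta)=T_0A/(4\sin\pi s)$. By the last assertion of Lemma~\ref{lem:bura}, $|f-r_\tau|\le CT_0A$ on $[\beta,\infty)$. Put $B=\beta/T_0^2$ and $\chi(z)=B/(B+z)$, and take
\[
 r(z)=\chi(z)\,r_\tau(z)+B^{-s}\varrho(z/B).
\]
This function has degree at most $k'+k_0=k$, and its poles are negative. We have $(1-\chi)f=B^{-s}\phi(z/B)$ and $B^{-s}\le CT_0^3A$. So \eqref{eq:weier} yields
\[
 |f-r|\le\chi\,|f-r_\tau|+CA/T_0\qquad\text{on }[1,\infty).
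\]
Here $\chi\le1$ everywhere and $\chi\le T_0^{-2}$ on $[\beta,\infty)$. Thus $r$ satisfies both estimates in \eqref{eq:bulk} on all of $\Lambda$.

In either case $r(L)\bb$ can be computed from partial fractions with at most $k$ real solves. The choice $\tau=1$ gives $\max\{\Edet_k,E_k\}\le(1+\varepsilon)A$. For random $\tau$, the spectral theorem gives
\[
 \mathbb E\,\norm{f(L)\bb-r(L)\bb}^2\le\sup_{z\in\Lambda}\mathbb E\,|f(z)-r(z)|^2\le(\tfrac12+\varepsilon)A^2 .
\]
Combining the bounds with \eqref{eq:Astar} and letting $T_0\to\infty$ proves the theorem.
\end{proof}

For $\kappa=\infty$, the last relation in \eqref{eq:main} is Stahl's formula \eqref{eq:stahl}, which was not used in the proof.

\section{Consequences for numerical methods}\label{sec:discussion}

\begin{itemize}
\item Let $\kappa=\infty$, so that the error guarantee is independent of the mesh. By Theorem~\ref{thm:main}, the least number of solves needed for worst-case error $\epsilon\to0$ is
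\[
 \frac1{4\pi^2s}\log^2\frac{C_s}{\epsilon}+o\Bigl(\log\frac1\epsilon\Bigr).
\]
Here $C_s=4^{1+s}\sin(\pi s)$ for deterministic real methods, and $C_s=4^{1+s}\sin(\pi s)/\sqrt2$ for randomized methods.

\item The solutions $\mathbf w_j=(L-d_jI)^{-1}\bb$ satisfy $L\mathbf w_j=\bb+d_j\mathbf w_j$. Rayleigh--Ritz extraction and the evaluation of residuals therefore need only the additional product $L\bb$. By \eqref{eq:main}, a bounded number of additional steps does not affect the asymptotics. Hence, as $\min\{k,\kappa\}\to\infty$, no deterministic rule for choosing real poles from Ritz values or residuals has a worst-case error below $(1-o(1))E_k$. In this regime, the advantage of Rayleigh--Ritz extraction over the direct BURA method observed in \cite{DH} cannot hold by a fixed factor for all inputs.

\item For fixed $\kappa<\infty$ and $k\to\infty$, we may take $\beta=\kappa$ in Lemmas~\ref{lem:lower} and~\ref{lem:upper}. Together with Theorem~\ref{thm:ran} they give
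\[
 \bigl(2^{-1/2}e^{-2m(\kappa)}-o(1)\bigr)A_k(\kappa)\le\Eran_k\le E_k\le(1+o(1))A_k(\kappa).
\]
So $2m(\kappa)$ is the best convergence exponent of any method, for every $s\in(0,1)$. The model problem in \cite{DH} has $\kappa\approx2.84\cdot10^4$, which gives $2m(\kappa)\approx1.52$. This is about $3.6$ times the exponent $C^*$ proved there for Zolotar\"ev poles. The exponents reported there for the BURA methods lie between $3.6\,C^*$ and $3.9\,C^*$.

\item By Theorem~\ref{thm:stieltjes}(a), a quadrature rule with $k$ fixed pairs of conjugate nodes never has a smaller worst-case error on a bounded interval than the BURA with $k$ real poles. This holds for every $k$ and every function of the form \eqref{eq:stieltjes}.

\item All lower bounds concern methods which use $L$ only through solves and products and which must handle every symmetric matrix with spectrum in $\Lambda$. They do not restrict solvers that exploit sparsity, a mesh hierarchy, or additional smoothness of the right-hand side.
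\end{itemize}

\end{document}
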